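# A Short Proof That the Optimal Network Problem Is Hard to Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal network problem asks for a set of undirected arcs, within a construction budget, that minimizes the sum of the shortest path lengths between all pairs of the $n$ nodes. Each arc has a routing cost and a separate construction cost, both nonnegative integers. Wong proved that, for every fixed $0<\varepsilon<1$, finding a solution within a factor $n^{1-\varepsilon}$ of the optimum is NP-complete, even when the routing costs satisfy the triangle inequality. We give a simpler proof, directly from vertex cover. It uses two kinds of arcs, all costs are zero or one, and the gap comes from two elementary counts. We also give a short proof of the companion result that, under the triangle inequality, every feasible solution is within a factor $2n$ of the optimum.

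## 1. Introduction

This paper concerns the optimal network problem of Scott [7], in which a limited budget is spent on arcs so as to make travel among all the nodes as cheap as possible. Formally, we are given an undirected network with a set $D$ of $n$ nodes and a set $A$ of candidate arcs. Arc $(i,j)$ has a routing cost $c_{ij}$ and a construction cost $d_{ij}$, both nonnegative integers, and there is a budget $B$. For a *design* $H\subseteq A$, let $\operatorname{dist}_H(x,y)$ be the least routing cost of a path from $x$ to $y$ in $H$. The problem is

$$
\begin{aligned}
\text{minimize}\quad & RC(H)=\sum_{(x,y)\in D\times D}\operatorname{dist}_H(x,y)\\
\text{subject to}\quad & \sum_{(i,j)\in H}d_{ij}\le B,\qquad H\text{ connects all nodes of }D .
\end{aligned}
$$

Thus one unit of flow is required between each ordered pair of nodes. As in [8], the two costs of an arc may differ, and we consider only feasible problems with a positive optimal value. The routing costs satisfy the *triangle inequality* if every arc is a shortest path between its ends in the full network $A$.

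Johnson, Lenstra and Rinnooy Kan [3] proved that the problem is NP-complete. Wong [8] then showed that even an error ratio of $n^{1-\varepsilon}$ cannot be guaranteed in polynomial time unless P = NP. Our purpose is to give a simpler proof of this theorem. The only result we import is the NP-completeness of vertex cover.

The next section reviews the earlier proof and says what we take from it. The third section proves the hardness theorem and the upper bound that accompanies it. The fourth section applies the same construction to problems with nearly equal construction costs, and the last section summarizes.

## 2. Previous Work on the Accuracy of Heuristics

Write $V(s)$ for the optimal value of a problem $s$, and $V_h(s)$ for the value of the design returned by a heuristic $h$. The worst-case error ratio $R_h(n)$ is the supremum of $V_h(s)/V(s)$ over problems with $n$ nodes.

Scott [7] and Dionne and Florian [2] proposed heuristics that add or delete arcs greedily. Wong [8] gave examples on which two such heuristics have a ratio linear in $n$. He then proved that no polynomial-time heuristic does much better unless P = NP, in the spirit of the results of Sahni and Gonzalez [6] for other problems.

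Wong's argument, the only proof of this theorem that we know, starts from the Steiner tree problem on $M$ nodes. It replaces each terminal by a star of $M^k$ nodes whose arcs have both costs zero. It then adds a special node whose arcs are free to build and have routing cost one. If an affordable Steiner tree exists, the routing cost is split among five classes of node pairs, and the estimates add up to at most $2M^{k+2}$ when $k\ge3$ and $M\ge4$. Otherwise two of the stars are separated, which costs at least $4M^{2k}$.

We keep two of Wong's ideas: the special node, and the use of polynomially many extra nodes to widen the gap. We encode a graph by making its vertices a clique and attaching nodes for its edges. This encoding, and the count of arcs that goes with it, are familiar from the reduction of vertex cover to the Steiner tree problem; see Bern and Plassmann [1]. Marathe et al. [5] use a related covering construction for trees of bounded diameter.

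The simplification comes from repeating each edge of the graph $L$ times and paying for every copy out of the budget. The stars, and the third kind of arc that they require, then disappear. If there is no small cover, *every* node is at a positive distance from at least $L$ others. If there is one, the average cost per node is bounded *independently of $L$*. The two bounds share a factor $n$, which cancels, and the estimates by classes are not needed. The Steiner tree problem is not needed either: one count of arcs takes the place of its NP-completeness.

## 3. Two Theorems on the Error Ratio

**Definition.** Fix $\varepsilon$ with $0<\varepsilon<1$. The *approximate optimal network problem* is to find, given a problem $s$ with $n$ nodes, a feasible design of value at most $n^{1-\varepsilon}V(s)$.

Since this is a search problem, calling it NP-complete means that it is NP-hard and that it can be solved in polynomial time if P = NP.

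We use the following theorem of Karp [4]. Given a simple graph $G$ and a positive integer $k$, it is NP-complete to decide whether $G$ has a *cover* of at most $k$ vertices, that is, a set of at most $k$ vertices that meets every edge.

**Theorem 1** (Wong [8]). *For every fixed $0<\varepsilon<1$, the approximate optimal network problem is NP-complete. This remains true when the routing costs satisfy the triangle inequality and every arc has $(c_{ij},d_{ij})$ equal to $(1,0)$ or $(0,1)$.*

**Proof.** Let $G$ have $m$ vertices and $q\ge1$ edges. Fix an integer $t>1/\varepsilon$ and put $L=(4m^3)^t$. Build a problem $s$ as follows.

- Take the complete network on the vertices of $G$ and one more node, the *hub*.
- For each edge $uv$ of $G$, add $L$ nodes, its *clients*, each joined to $u$ and to $v$. There are $N=qL$ clients in all.
- Arcs at the hub have $(c,d)=(1,0)$, and all other arcs have $(c,d)=(0,1)$. The budget is $B=N+k-1$.

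The construction takes polynomial time, and $n=N+m+1\le m^2L$. The hub arcs together with one arc per client form a feasible design. Every path leaving the hub costs at least one, so $V(s)>0$ and the triangle inequality holds.

*(a) If $G$ has a cover $C$ of at most $k$ vertices, then $V(s)\le4mn$.*

Build a path through $C$, one arc from each client to $C$, and all the hub arcs. This costs $|C|-1+N\le B$. The clients and the vertices of $C$ are at distance zero from one another, and there are at most $m$ other nodes. So at most $2mn$ ordered pairs have a positive distance. No distance exceeds two, because every node is within distance one of the hub.

*(b) If $G$ has no such cover, then every feasible design has value at least $Ln$.*

For each client choose one arc of the design at that client, and group the client with the vertex at the other end. This gives one group for each vertex of $G$ and uses $N$ units of the budget. So the design has at most $k-1$ further arcs of routing cost zero. From any node $x$, therefore, at most $k$ groups can be reached at zero cost. The vertices of these groups miss some edge $uv$. The $L$ clients of that edge lie in the groups of $u$ and $v$, so each is at distance at least one from $x$. Summing over $x$ gives (b).

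Since $L^\varepsilon>4m^3$, we have

$$
n^{1-\varepsilon}\le m^2L^{1-\varepsilon}<\frac{L}{4m}. \tag{1}
$$

Hence a design of value at most $n^{1-\varepsilon}V(s)$ has value less than $Ln$ in case (a), and at least $Ln$ in case (b). Finding one decides whether the cover exists, which proves NP-hardness.

In the other direction, it is an NP question whether given choices on some of the arcs extend to a feasible design of at most a given value. If P = NP, binary search on the value, followed by fixing the arcs one at a time, finds an optimal design in polynomial time. □

Under the triangle inequality, the exponent in Theorem 1 cannot be raised above one. Wong proves this, with the bound $2n$, by rooting a spanning tree and charging each arc to its descendants. It is enough to bound a single path and then average over a reference node, as he does in his analysis of equal construction costs [8, Theorem 3].

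**Theorem 2** (Wong [8], with $2n$). *If the routing costs satisfy the triangle inequality, then every heuristic $h$ that returns a feasible design has $R_h(n)\le2(n-1)$.*

**Proof.** Write $a_{ij}=\operatorname{dist}_A(i,j)$. Let $Q$ be any simple path and $w$ any node. Each node meets at most two arcs of $Q$, so

$$
\sum_{(i,j)\in Q}c_{ij}\le\sum_{(i,j)\in Q}(a_{wi}+a_{wj})\le2\sum_{i\in D}a_{wi}.
$$

Averaging over $w$ shows that $Q$ costs at most $2RC(A)/n$. A feasible design $H$ joins each of the $n(n-1)$ ordered pairs of distinct nodes by a simple path. Thus

$$RC(H)\le2(n-1)RC(A)\le2(n-1)V(s). \qquad\square$$

Both proofs extend to unequal required flows, where the distance from $x$ to $y$ is weighted by a positive integer $r_{xy}$.

**Corollary.** *Fix an integer $P\ge1$ and $0<\varepsilon<1$. Consider problems that satisfy the triangle inequality and whose required flows are positive integers within a factor $n^P$ of one another. It is NP-hard to find a design of value at most $n^{P+1-\varepsilon}V(s)$, while every feasible design has value at most $2n^{P+1}V(s)$.*

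**Proof.** The weights change the ratio between the values of two designs by a factor of at most $n^P$. So the upper bound follows from Theorem 2.

For the lower bound, use the construction of Theorem 1 with $\varepsilon/2$ in place of $\varepsilon$. Require a flow of $n^P$ between distinct clients and a flow of one between all other pairs. Bound (a) is unchanged, since its design puts all clients at distance zero from one another. In (b), each of the $N\ge n/2$ clients now contributes at least $Ln^P$. By (1), the ratio of the two bounds is at least

$$\frac{n^PL}{8m}>\frac12\,n^{P+1-\varepsilon/2}\ge n^{P+1-\varepsilon},$$

where the last step uses $n^{\varepsilon/2}\ge L^{\varepsilon/2}>2$. □

For this setting with $P\ge3$, [8] states the same upper bound and the weaker hardness ratio $n^{P-2}$.

## 4. A Special Case with Nearly Equal Construction Costs

When all construction costs equal one, Wong [8, Theorem 3] shows that a suitably rooted shortest path tree is within a factor of two of the optimum. Our construction shows that no constant guarantee survives a fixed relative variation in those costs, however small, unless P = NP.

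**Theorem 3.** *Fix an integer $K\ge1$ and $0<\varepsilon<1$. The approximate optimal network problem is NP-hard even when all construction costs lie in $\{K,K+1\}$ and the routing costs lie in $\{0,1\}$ and satisfy the triangle inequality.*

**Proof.** In the construction of Theorem 1, add $K$ to every construction cost and $K(n-1)$ to the budget. A spanning tree is feasible after this change exactly when it was feasible before. In particular, the new problem is feasible.

Every feasible design has at least $n-1$ arcs, so it also meets the original budget under the original costs. Hence (b) still holds. In (a), keep only one of the arcs between the hub and $C$. The design becomes a spanning tree and no distance changes, so (a) still holds. Inequality (1) finishes the proof. □

## 5. Conclusions

The $n^{1-\varepsilon}$ hardness of the optimal network problem comes down to one comparison. In a network built from a graph with $m$ vertices, a small cover gives an average cost per node of at most $4m$. The absence of one forces a cost of at least $L$ at every node, and $L$ can be made nearly as large as $n$ in the exponent.

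The argument relies on routing costs being separate from construction costs. It says nothing about the version in which the two coincide. Under the triangle inequality, it also leaves open the exact threshold between $n^{1-\varepsilon}$ and $2(n-1)$.
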